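# ON THE PERMISSIBLE GROWTH OF THE MEMORY OF A GREEDY EXPANDING AUTOMATON

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devroye's expanding automaton is studied with its safeguards against noise removed. At epoch $n$ it tries a fresh random point with probability $\alpha_n$. Otherwise it retests the stored point with the lowest average loss, ties going to the oldest. Let $\Lambda_n$ be the expected size of the memory, and consider all environments whose mean loss is bounded below and whose noise has a uniformly bounded moment of some order above one. For nonincreasing $\alpha_n$, the procedure converges in probability in all of them if and only if $\Lambda_n\to\infty$ and $n\alpha_n=O(\sqrt{\Lambda_n})$. The memory may thus grow like $\log^2 n$ and no faster. For time averages, any unbounded sublinear growth suffices.

## 1. PROBLEM FORMULATION

The expanding automaton of Devroye [1] minimizes a function that is observed with noise. It stores every point it has tried, together with the average of the losses seen there. Its estimate of the minimizer, the *basepoint*, is the eligible point with the lowest average.

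Two safeguards protect it against lucky newcomers. A point becomes eligible only after reaching a prescribed experience or age, and some observations are spread uniformly over the memory. The convergence theorems of [1] need both unless the environment is noiseless. Later convergent random search methods also make the sample size behind the reported point grow [2-4].

The automaton has a third protection, which those theorems do not use. It can spend most of its time retesting the basepoint, so that a lucky newcomer is soon found out. We ask whether this is enough. *If both safeguards are dropped, how fast may the memory grow?*

The closest work concerns the greedy rule for a fixed collection of strategies. Bayati, Hamidi, Johari and Khosravi [5] and Jedor, Louëdec and Perchet [6] bound its cumulative loss when the collection is large. Li, Fan and Hong [7] show that a budget proportional to the size of the collection selects the best strategy with probability bounded away from zero. The idea in [5,7] is that one good point whose average never rises far will eliminate each poor point in a short time. We borrow this idea, and it settles our question for time averages.

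Convergence in the sense of [1], however, concerns the basepoint at a given late epoch. Cumulative guarantees need not control a given epoch [8], and here the two answers turn out to be far apart. We obtain a necessary and sufficient condition for convergence at given epochs. To our knowledge no such condition was known for a greedy rule with a growing memory.

## 2. A GENERAL SETTING

A *random environment* is a measurable family $\{F_x\}$ of distribution functions on the real line. A test of the point $x$ yields a loss $Y$ with law $F_x$ and finite mean

$$Q(x)=\int y\,dF_x(y).\tag{1}$$

Fresh points are distributed as $W$, which has law $G$. The target is

$$q_{\min}=\operatorname{ess\,inf}Q(W).\tag{2}$$

We use the widest noise class of [1].

**Condition C1:** $q_{\min}>-\infty$, and for some $r>1$,

$$\sup_x E_x|Y-Q(x)|^r<\infty.\tag{3}$$

There is no loss in taking $r\le2$. The automaton knows neither $r$ nor the bound in (3).

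## 3. DESCRIPTION OF THE AUTOMATON

Let $\alpha_0=1$, let $\alpha_1,\alpha_2,\ldots$ lie in $[0,1]$, and put

$$\Lambda_n=\Lambda(n)=\sum_{s=0}^n\alpha_s.\tag{4}$$

Epoch $n\ge0$ consists of the following steps.

(i) Draw an independent $U_n\in\{0,1\}$ with mean $\alpha_n$.

(ii) If $U_n=1$, a point $W_n$ with law $G$ is *born*. Test it once and store it as a new entry.

(iii) If $U_n=0$, retest the basepoint $X_{n-1}$ and update its average.

(iv) Let $X_n$ be the stored point with the lowest average. A tie goes to the oldest point.

This is procedure P1 of [1] with $b_n=\beta_n=\eta_n=1$, except that [1] breaks ties at random. When the $F_x$ are continuous, ties have probability zero and the difference disappears.

We name each point by its birth date $s$. Its *mark* consists of $W_s$ and the sequence $Y_{s,1},Y_{s,2},\ldots$ of losses that its successive tests would yield. These losses are iid given $W_s$. The marks are iid and independent of the $U_s$.

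Write $A_s(k)$ for the average of the first $k$ losses of point $s$. Write $N_s(n)$ for the number observed by epoch $n$, so that $\sum_sN_s(n)=n+1$. Let

$$\tau_s(y)=\inf\{k\ge1:A_s(k)>y\}.\tag{5}$$

The subscript is omitted for a generic mark. A point with $\tau_s(y)=\infty$ is called a *$y$-guard*. Once a $y$-guard is born, no point with average above $y$ can be the basepoint.

## 4. CONVERGENCE OF THE PROCEDURE

We begin with time averages.

**Theorem 1:** Let C1 hold and let $\Lambda_n\to\infty$. For every $\varepsilon>0$, with probability one,

$$\#\{t\le n:Q(X_t)>q_{\min}+\varepsilon\}=O(\Lambda_n).$$

If also $\alpha_n\to0$, these epochs have density zero. One might therefore expect convergence in probability under the same conditions. Our main result shows that much more is required.

**Theorem 2:** Let $\{\alpha_n\}$ be nonincreasing. The following are equivalent.

(a) $Q(X_n)\to q_{\min}$ in probability for every environment and every $G$ satisfying C1.

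(b) $Q(X_n)\to q_{\min}$ in probability for every countable environment with continuous $F_x$ supported in $[0,1]$, and every $G$.

(c) The sequence satisfies

$$\Lambda_n\to\infty\qquad\text{and}\qquad\sup_n\frac{n\alpha_n}{\sqrt{\Lambda_n}}<\infty.\tag{6}$$

When the second part of (6) is violated, the failure can be complete.

**Theorem 3:** Let $\alpha_n\downarrow0$ and $\sup_n n\alpha_n/\sqrt{\Lambda_n}=\infty$. There exist a countable environment with continuous $F_x$ supported in $[0,1]$, and a law $G$, such that $q_{\min}=0$ and

$$\limsup_n P\{Q(X_n)\ge1/2\}=1.$$

The proofs are in the appendix. We first discuss the conditions.

If $\alpha_n=(\log n)^b/n$ for large $n$, then (6) holds exactly when $-1\le b\le1$. If $\alpha_n=n^{-a}$ with $0<a<1$, then theorems 1 and 3 both apply. In the environment of theorem 3 the automaton then spends all but $O(n^{1-a})$ of its first $n$ epochs at nearly optimal points. Yet along a *deterministic* sequence of epochs it is at a poor point with probability tending to one.

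An automaton is called optimal in [1] if the expected loss at epoch $n$ tends to $q_{\min}$. Here that expectation is $\alpha_nEQ(W)+(1-\alpha_n)EQ(X_{n-1})$. So for nonincreasing $\alpha_n$, condition (6) is also necessary and sufficient for optimality in all environments that satisfy C1 and have bounded $Q$.

Informally, (6) compares two lengths of time. While a good point enjoys a lucky spell, poor newcomers with slightly higher first losses queue behind it. They are retested in one burst when the spell ends. A spell can be made to end after a predetermined number of tests, but only if it starts at an epoch comparable with $n$. The burst therefore lasts about $n\alpha_n$ epochs. Its date is blurred by the number of births, which fluctuates by about $\sqrt{\Lambda_n}$.

When the two lengths are of the same order, a further effect decides the matter. An environment that produces such bursts infinitely often must also produce a blur much larger than $\sqrt{\Lambda_n}$. This is why (6) asks only for boundedness.

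## 5. CONCLUSION

Retesting the basepoint can replace both safeguards of the expanding automaton in every environment satisfying C1. For time averages it is enough that the memory grow without bound and sublinearly. For convergence at given epochs with nonincreasing $\alpha_n$, the exact price is (6), which allows at most $O(\log^2n)$ stored points on average. Unlike the trade-off conditions of [1], this one is the same for bounded noise as for noise of infinite variance.

Theorem 3 is a worst-case statement. We have not determined whether a particular noise law, such as the gaussian, allows faster growth. Nor have we treated the case in which uniform resampling is kept and only the eligibility rule is dropped.

## 6. APPENDIX

**Lemma 1:** Let (3) hold with $1<r\le2$. For each $\delta>0$,

$$\sup\{E_x\tau(y)^r:Q(x)-y\ge\delta\}<\infty.$$

If $Q(x)<y$, then $P_x\{\tau(y)=\infty\}>0$.

*Proof:* Choose $M>0$ with $E_x(Y-Q(x)-M)^+\le\delta/2$ for all $x$. The variables $\xi_k=\min(Y_k-Q(x),M)+\delta$ satisfy $\xi_k\le Y_k-y$ and have mean $\mu\ge\delta/2$. Let $\tau'\ge\tau(y)$ be the first time that their sum is positive, and let $\sigma=\min(\tau',m)$.

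Since $\sum_{k\le\sigma}\xi_k\le M+\delta$, Wald's identity gives $\mu E\sigma\le M+\delta$. Also

$$\mu\sigma\le M+\delta+\Big|\sum_{k\le\sigma}(\xi_k-\mu)\Big|.$$

For martingale differences $D_k$ and $1\le r\le2$ one has $E|\sum D_k|^r\le2\sum E|D_k|^r$ [9]. So the last term has $r$-th moment at most $2E\sigma\,E|\xi_1-\mu|^r$, which is uniformly bounded. Let $m\to\infty$.

If $\tau(y)$ were finite with probability one, the walk $\sum(Y_k-y)$ would be positive infinitely often. For $Q(x)<y$ this contradicts the strong law. QED

The next two lemmas concern an arbitrary random walk $S_k=\xi_1+\cdots+\xi_k$ with iid steps. No moments are assumed. Call $k\ge0$ a *ladder epoch* if $S_k>S_i$ for all $0\le i<k$, and put

$$V(z)=\sum_{k\ge0}P\{k\text{ is a ladder epoch},\ S_k\le z\}.$$

Thus $V(0)=1$, and $V(z)=0$ for $z<0$. Lemma 2 is a form of the classical harmonicity of $V$ [10].

**Lemma 2:** $EV(z-\xi_1)\le V(z)+\mathbf 1\{z<0\}$.

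*Proof:* Reversing the order of the steps gives

$$EV(z-\xi_1)=\sum_{k\ge1}P\{S_k>S_i\ (1\le i<k),\ S_k\le z\}=\sum_{k\ge1}P\{S_1,\ldots,S_{k-1}>0,\ S_k\le z\}.$$

By another reversal, the parts with $S_k>0$ add up to $V(z)-\mathbf 1\{z\ge0\}$. The parts with $S_k\le0$ are disjoint events, so they add up to at most 1. QED

Lemma 3 combines two known ideas in a form that is uniform over all step laws. One is the $O(k^{-1/2})$ bound on level crossings [11]. The other is the splitting and reversal used for ballot theorems [12].

**Lemma 3:** Let $R=\inf\{k\ge0:S_k>z\}$, and let $J$ consist of at most $w$ consecutive integers from $[1,m]$. Then

$$E[R;R\in J]\le4V(z)+w^{3/2}\sqrt m.\tag{7}$$

*Proof:* Let $p=P\{\xi_1\le0\}$. We may assume that $z\ge0$ and $p<1$.

Suppose first that $p\ge1/w$. Let $B_i=\mathbf 1\{\xi_i>0\}$. Let $\xi'$ and $\xi''$ be independent of the walk, with the laws of $\xi_1$ given $B_1=1$ and $B_1=0$. Then

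$$\operatorname{Cov}(\mathbf 1\{S_k>z\},B_k)=p(1-p)\big(P\{S_{k-1}+\xi'>z\}-P\{S_{k-1}+\xi''>z\}\big)\ge p\,P\{S_{k-1}\le z<S_k\}.$$

By symmetry the left side equals $k^{-1}\operatorname{Cov}(\mathbf 1\{S_k>z\},\sum_{i\le k}B_i)$, which is at most $\sqrt{p/k}$. Hence $kP\{R=k\}\le\sqrt{k/p}\le\sqrt{mw}$ for $k\in J$, and (7) follows.

Now let $p<1/w$ and $k=\min J$. Then $E[R;R\in J]\le w+(k-1)P\{R\in J\}$, so we may take $k\ge2$. Put $h=\lfloor k/2\rfloor$. Let $\sigma$ be the first positive ladder epoch, and let $u_i$ be the probability that $i$ is a ladder epoch. By reversal, $u_i=P\{S_1,\ldots,S_i>0\}$, which is nonincreasing in $i$. Conditioning on the last ladder epoch up to $h$ gives

$$1=\sum_{i=0}^hu_{h-i}P\{\sigma>i\}\ge u_h\,E\min(\sigma,h).$$

The time $R$ is the sum of the ladder intervals that start at height at most $z$. Therefore

$$P\{R>h\}\le\frac{E\min(R,h)}h\le\frac{V(z)E\min(\sigma,h)}h\le\frac{V(z)}{hu_h}.$$

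If $R\in J$, then $R>h$, and the walk restarted at time $h$ has a ladder epoch in $J-h$. These two events are independent. Since $k-h\ge h$, conditioning on the last ladder epoch in $J-h$ bounds the probability of the second by

$$u_h\sum_{i<w}P\{\sigma>i\}\le u_h(1+wp)\le2u_h.$$

Thus $(k-1)P\{R\in J\}\le4V(z)$. QED

**Notation for lemmas 4 and 5.** Assume C1 and (6), with $\{\alpha_n\}$ nonincreasing and $s\alpha_s\le K\sqrt{\Lambda_s}$. Then $\sqrt{\Lambda_s}-\sqrt{\Lambda_{s-1}}\le K/s$, whence

$$\Lambda_n=O(\log^2n),\qquad\alpha_n=O(n^{-1}\log n),\qquad\sum\alpha_n^2<\infty.\tag{8}$$

Put $w=\lceil\Lambda_n^2\rceil$, $t_0=\lceil\Lambda_n^3\rceil$ and $s_0=\lfloor n/\Lambda_n^2\rfloor$. By (6) and (8),

$$w\alpha_{t_0}\to0,\qquad\Lambda(s_0)-\Lambda(t_0)\sim\Lambda_n.\tag{9}$$

Fix $\varepsilon>0$ and call $x$ *bad* if $Q(x)>q_{\min}+\varepsilon$. We may assume that bad points have positive probability. Let $q_1=q_{\min}+\varepsilon/2$. By lemma 1, $C_0=E[\tau(q_1);W\text{ bad}]$ is finite.

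A bad basepoint is *low* if all the averages it has shown so far are below $q_{\min}$, and *high* otherwise. Let $B_n^-$ and $B_n^+$ count the epochs $t$ with $|t-n|\le w$ at which $X_t$ is low and high, respectively. Finally, put

$$v_\infty=E[\tau(q_{\min})^2;\ \tau(q_{\min})<\infty].$$

**Lemma 4:**

(i) $B_n^-=o_P(\sqrt{\Lambda_n})$.

(ii) $B_n^+=O_P(\sqrt{\Lambda_n})$. If $v_\infty<\infty$, then $B_n^+=o_P(\sqrt{\Lambda_n})$.

(iii) With probability tending to one, if $X_n$ is high, then every point born by epoch $s_0$ has average above $q_{\min}$ at epoch $n$.

*Proof:* For a fixed integer $t_1$, let $\Omega_n$ be the intersection of the following events.

1. A $q_1$-guard is born before $t_1$.
2. No bad point born before $t_1$ is tested after epoch $n-w$.
3. No bad point $s\ge t_1$ receives one of its first $\tau_s(q_1)$ tests at an epoch that is immediately followed by a birth.
4. There is no birth in $[n-w,n+w+1]$.
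5. Every bad point $s\le n$ has $\tau_s(q_1)\le n/4$.

Event 1 has probability close to one for large $t_1$, by lemma 1. On event 1 each bad point is tested finitely often, by the strong law, so event 2 holds for large $n$. Event 3 fails with probability at most $C_0\sum_{s\ge t_1}\alpha_s^2$. Events 4 and 5 have probability tending to one, by (8) and Markov's inequality. So $\liminf P\{\Omega_n\}$ can be brought as close to one as we like, and it suffices to work on $\Omega_n$.

*Step 1: an identity.* Let $|t-n|\le w$, and let $X_t$ be the bad point $s$, with $N_s(t)=k$. On $\Omega_n$ we have $t_1\le s\le n$ and $k<\tau_s(q_1)\le n/4$. Different epochs $t$ give different pairs $(s,k)$. Put $y=\max_{j\le k}A_s(j)$.

At some epoch up to $t$, point $s$ was the basepoint with average $y$. All older points then had averages $>y$, and all younger points had averages $\ge y$. The later averages of $s$ up to $t$ do not exceed $y$. By event 3, point $s$ was therefore tested at every subsequent epoch up to $t$. Hence the same inequalities hold at epoch $t$.

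Throughout $[s,t]$ the average of point $s$ is at most $y$. In that period an older point is retested only when its average is $\le y$, and a younger one only when its average is $<y$. Define

$$R_i=\inf\{l\ge0:A_i(N_i(s-1)+l)>y\}\quad(i<s),\qquad R_i=\inf\{l\ge1:A_i(l)\ge y\}\quad(i>s).$$

Let $D(s,y)$ be the sum of the $R_i$ over the points $i\ne s$ born by epoch $n$. Counting all tests up to epoch $t$, and using event 4, we get

$$t+1=s+k+D(s,y).\tag{10}$$

For fixed $y$, the variable $D(s,y)$ is independent of $U_s$ and of the mark of $s$. Put

$$f_n(s,k,y)=P\{|D(s,y)+s+k-1-n|\le w\}\,\mathbf 1\{k\le n/4\},$$

$$g_n(k,y)=\Lambda_n^{-1/2}\sum_{s\le n}\alpha_sf_n(s,k,y).$$

Define a measure of total mass at most $C_0$ by

$$\mu(\{k\}\times dy)=P\{W\text{ bad},\ k<\tau(q_1),\ \max_{j\le k}A(j)\in dy\}.$$

By (10),

$$\frac{E[B_n^-;\Omega_n]}{\sqrt{\Lambda_n}}\le\int_{y<q_{\min}}g_n\,d\mu,\qquad\frac{E[B_n^+;\Omega_n]}{\sqrt{\Lambda_n}}\le\int_{y\ge q_{\min}}g_n\,d\mu.\tag{11}$$

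*Step 2: a uniform bound.* We claim that for large $n$ and all $s,k,y$,

$$f_n(s,k,y)\le12s/n+n^{-1/3}.\tag{12}$$

Only $s,k\le n/4$ need be considered. Then $f_n=P\{D(s,y)\in J\}$ for a set $J\subset[n/3,2n]$ of $2w+1$ consecutive integers.

Condition on the history up to epoch $s-1$, including the locations of the points, and on $(U_i,W_i)$ for $s<i\le n$. The $R_i$ are then independent. Let $V_i$ be the function $V$ of the walk with steps $Y_{i,l}-y$.

For $i<s$, $R_i$ is the passage time of such a walk over $z_i=N_i(y-A_i(N_i))$, where $N_i=N_i(s-1)$. By lemma 2, each test, including the first test of a point, raises $\sum_iV_i(z_i)$ by at most 1 in conditional expectation. There have been $s$ tests, so

$$E\sum_{i<s}V_i(z_i)\le s.$$

For $i>s$, $R_i$ is the limit as $\eta\downarrow0$ of the passage time over 0 for the steps $Y_{i,l}-y+\eta$. So (7) holds for it with $V=1$.

Given all the other summands, the event $D(s,y)\in J$ confines $R_i$ to at most $2w+1$ consecutive integers in $[0,2n]$. Lemma 3 now gives

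$$\frac n3f_n\le E[D;D\in J]=E\sum_iR_i\mathbf 1\{D\in J\}\le4(s+\Lambda_n)+\Lambda_n(2w+1)^{3/2}\sqrt{2n}.$$

In view of (8), this proves (12).

It follows that $g_n\le12K+o(1)$ uniformly, which gives the first part of (ii). It also follows that $\sum_{s\le s_0}\alpha_sf_n\to0$ uniformly. So the probability that $\Omega_n$ occurs and $X_n$ is a bad point born by $s_0$ tends to zero. Together with step 1, this proves (iii).

*Step 3: pointwise convergence.* Fix $k$ and $y$. We show that $g_n(k,y)\to0$ if either

(A) $P\{\tau(y)=\infty\}>0$, or

(B) $E\tau(y)^{r'}<\infty$ for some $r'>1$.

By (12), the terms with $s\notin[\theta n,(1-\theta)n]$ contribute at most $24K\theta+o(1)$ to $g_n$, for any fixed small $\theta>0$. The remaining $\alpha_s$ sum to at most $K\sqrt{\Lambda_n}/\theta$. It is thus enough to show that $P\{\theta n/2\le D(s,y)<\infty\}\to0$ uniformly over the remaining $s$.

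Under (A), a $y$-guard is born before $\theta n$ with probability tending to one, and then $D(s,y)=\infty$.

Under (B), let $m=\lfloor\theta n/(3\Lambda_n^2)\rfloor$. If $R_i>m$, the sequence $A_i$ has a run of $m$ terms $\le y$. This run may be taken to start at an index $j\le n$ with $j=1$ or $A_i(j-1)>y$. The first $m$ averages of $Y_{i,j},Y_{i,j+1},\ldots$ are then $\le y$. Hence $P\{R_i>m\mid U_i=1\}\le nP\{\tau(y)>m\}$. More than $\Lambda_n^2$ points are born by epoch $n$ with probability at most $1/\Lambda_n$. So

$$P\{D(s,y)\ge\theta n/2\}\le\Lambda_n^{-1}+n\Lambda_n\,m^{-r'}E\tau(y)^{r'}\to0.$$

By lemma 1, (A) holds for $y>q_{\min}$ and (B) holds for $y<q_{\min}$. If $v_\infty<\infty$, one of them holds for $y=q_{\min}$. Dominated convergence in (11) completes the proof. QED

The next lemma passes from counts over a window to a single epoch. Fix an integer $d\ge1$ and $q\in(q_{\min},q_1]$, and abbreviate $\tau=\tau(q_{\min})$. Call a mark *disposable* if $\tau\le d$ and $A(\tau)>q$. Put

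$$v=E[\tau^2;\text{ disposable}].$$

Since bad points have positive probability, $v\ge P\{Y_1>q\}>0$. A *dud* is a point with a disposable mark that is born in $(t_0,s_0]$. Let $C_n$ be the event that every dud $s$ has had at least $\tau_s$ tests by epoch $n$.

**Lemma 5:** For every $b>0$,

$$\limsup_nP\{X_n\text{ is low},\ C_n\}\le\limsup_nP\{B_n^->b\sqrt{\Lambda_n}\}+b/\sqrt v.$$

The same holds for high basepoints and $B_n^+$.

*Proof:* Let $\Delta$ be the sum of the $\tau_s$ over all duds. Then $E\Delta\le d\Lambda_n$, so $P\{\Delta>w\}\to0$.

*Step 1: $\Delta$ is spread out.* The contributions of the different epochs to $\Delta$ are independent, and that of epoch $t$ vanishes with probability at least $1-\alpha_t$. Symmetrizing each of them gives $|Ee^{iu\Delta}|\le e^{-\Lambda'\psi(u)}$, where

$$\Lambda'=\sum_{t_0<t\le s_0}\alpha_t(1-\alpha_t)\sim\Lambda_n,\qquad\psi(u)=E[1-\cos u\tau;\text{ disposable}].$$

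For $|u|\le\pi/d$ we have $\psi(u)\ge2vu^2/\pi^2$. For $\pi/d\le|u|\le\pi$ we have $\psi(u)\ge c_0$, where $c_0=P\{Y_1>q\}(1-\cos(\pi/d))>0$. By Fourier inversion, for large $n$,

$$\max_lP\{\Delta=l\}\le\sqrt{\pi/(8v\Lambda')}+e^{-c_0\Lambda'}\le(v\Lambda_n)^{-1/2}.\tag{13}$$

*Step 2: the duds only cause a delay.* The *input* at an epoch is either "no birth" or the mark of the newborn point. Let $\nu_t$ be the law of the input at epoch $t$, given that no dud is born then.

Under $\nu_t$ a birth has probability at most $\alpha_t$. On each of the ranges $(t_0,s_0]$ and $(s_0,\infty)$ this probability is nonincreasing, and the conditional law of the mark is constant. Hence, in total variation distance,

$$\sum_{t>t_0}d_{TV}(\nu_t,\nu_{t+1})\le3\alpha_{t_0}.\tag{14}$$

Draw the dates and marks of the duds. Independently, draw independent inputs $Z_u$ with laws $\nu_u$, $u\ge0$. Run the automaton on the $Z_u$, and call its basepoints $\tilde X_u$. This *reduced* process is independent of $\Delta$.

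Now construct the true process epoch by epoch. Call $t$ *lost* if a dud is born at $t$ or if $X_{t-1}$ is a dud. Let $u(t)$ be $t$ minus the number of lost epochs up to $t$.

- At a lost epoch at which no dud is born, draw a fresh input from $\nu_t$. Declare failure if it is a birth.
- At an epoch that is not lost, draw the input from $\nu_t$, maximally coupled with the as yet unused $Z_{u(t)}$. Declare failure if the two differ.

After a failure, continue with fresh inputs. The process so built has the correct law.

Until failure, the lost epochs are exactly the tests of duds. The other points then have, at epoch $t$, the same observed losses and the same order of age as the points of the reduced process at epoch $u(t)$.

By (14), a failure occurs while at most $w$ epochs have been lost with probability at most $(w+1)\alpha_{t_0}+3w\alpha_{t_0}$. This tends to zero by (9). With probability tending to one, a $q$-guard is born by $t_0$. In that case a dud that has had $\tau_s$ tests is never again the basepoint, so at most $\Delta$ epochs are lost before any failure. Therefore, with probability tending to one, such a guard is present, $\Delta\le w$, and no failure ever occurs. We work on this event.

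*Step 3.* Let $\mathcal S$ be the set of $u\in[n-w,n]$ at which $\tilde X_u$ is low. It is independent of $\Delta$. For $u\in\mathcal S$, let $t$ be the last epoch with $u(t)=u$. Then $u\le t\le u+w$, and $X_t$ is not a dud, so $X_t$ is low. Thus $|\mathcal S|\le B_n^-$.

On $C_n$ we have $u(n)=n-\Delta$, and $X_n$ is not a dud. If $X_n$ is also low, then $n-\Delta\in\mathcal S$. By (13),

$$P\{n-\Delta\in\mathcal S,\ |\mathcal S|\le b\sqrt{\Lambda_n}\}\le b/\sqrt v.$$

This proves the first assertion. The proof for high basepoints is identical. QED

**Proof of theorem 1:** Define bad points and $q_1$ as above. By lemma 1, a $q_1$-guard is eventually born. The finitely many bad points born before it are tested finitely often, by the strong law. A bad point $s$ born after it is tested at most $\tau_s(q_1)$ times.

The number of births up to $n$ is asymptotic to $\Lambda_n$ with probability one, and $E[\tau(q_1);W\text{ bad}]<\infty$. By the strong law, bad points receive $O(\Lambda_n)$ tests up to epoch $n$. Finally, each epoch with a bad basepoint is followed by a birth or by a test of a bad point. QED

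**Proof of theorem 2:** Clearly (a) implies (b).

*(c) implies (a).* We have $Q(X_n)\ge q_{\min}$ with probability one. So we must show that $X_n$ is low or high with probability tending to zero.

With $d=1$, the event $C_n$ is certain. Lemmas 4(i) and 5 with $b\downarrow0$ give $P\{X_n\text{ is low}\}\to0$. If $v_\infty<\infty$, lemma 4(ii) disposes of high basepoints in the same way.

Suppose that $v_\infty=\infty$. By lemma 4(iii), $P\{X_n\text{ is high},\ C_n^c\}\to0$ for every choice of $d$ and $q$. Moreover $v\to\infty$ as $d\to\infty$ and $q\downarrow q_{\min}$. Lemma 5 therefore yields, for every $b$,

$$\limsup_nP\{X_n\text{ is high}\}\le\limsup_nP\{B_n^+>b\sqrt{\Lambda_n}\}.$$

By lemma 4(ii), the right side tends to zero as $b\to\infty$.

*(b) implies (c).* Take two equally likely points, with losses uniform on $[1/8,1/4]$ and on $[0,1]$. The first is the better one. If $\Lambda_n$ is bounded, it is never drawn with positive probability. If $\alpha_n\ge\alpha>0$ for all $n$, then with probability at least $\alpha/16$ a loss below $1/8$ is observed at a birth at epoch $n$, and $X_n$ is then the worse point. The remaining way to violate (6) is covered by theorem 3. QED

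**Proof of theorem 3:** Since $n\alpha_n\le\Lambda_n$, the hypotheses imply $\Lambda_n\to\infty$. They also imply $\Lambda_n=o(n)$. We write $x\ll y$ for $x=o(y)$.

*Step 1: a subsequence.* There is a sequence of epochs $n\to\infty$ along which $a=n\alpha_n$ satisfies

$$\sqrt{\Lambda_n}\ll a,\qquad s\alpha_s\le a\quad(s\le n),\qquad\Lambda(\lceil\Lambda_n\rceil)\ll a.\tag{15}$$

To find it, choose $N\to\infty$ with $N\alpha_N/\Lambda_N$ bounded away from zero if this is possible. Otherwise choose $N\to\infty$ with $N\alpha_N/\sqrt{\Lambda_N}\to\infty$. Let $n$ maximize $s\alpha_s$ over $s\le N$. The first two properties follow. In the first case the third follows from $\Lambda_m=o(m)$. In the second case $m\alpha_m/\Lambda_m\to0$, so $\Lambda_m=m^{o(1)}$, and the third follows from the first.

Monotonicity of $\alpha_n$ gives $\Lambda(lm)\le l\Lambda(m)$ for positive integers $l,m$. Taking $n''$ to be a slowly growing multiple of $\lceil\Lambda_n\rceil$, we can therefore find integers $n',n''$ and probabilities $\pi_1,\pi_2$ with

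$$\Lambda_n\ll1/\pi_2\ll n''\ll n,\qquad\Lambda(n'')\ll1/\pi_1\ll n'\ll a.\tag{16}$$

*Step 2: the environment.* It is built in stages $j=2,3,\ldots$. Stage $j$ has a mass parameter $p_j$ and a target epoch $n=n_j$, to be chosen from the above sequence. Put

$$c=4^{-j},\qquad\theta=j^{-2},\qquad\kappa=\theta^2/64.$$

The *depth* of a loss or an average $y$ is $1-y/c$, so the basepoint is the deepest point. Below, $\xi$ is a fresh uniform variable on $[0,1]$. Its only purpose is to make the laws continuous. Stage $j$ has two kinds of points.

- A *clock* has mass $p_j$. Its losses have depth $n^{-6}B_1+n^{-4}B_2+B_3/4+n^{-9}\xi$. Here $B_1,B_2,B_3$ are independent indicators with means $\pi_1,\pi_2,j/n$. If $B_i=1$ we speak of a *drop* of type $i$.
- For $1\le l\le2j$, a *decoy* of class $l$ has mass $\lambda_l=p_j\kappa^{2j-l+1}$. With probability $1/2$ its loss is small, with depth $d_l+n^{-9}\xi$. Otherwise its loss is large, and equals $1-cn^{-9}\xi$. A decoy is *exposed* once it has shown a large loss.

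The mass left over after all stages goes to a filler point whose losses are uniform on $[1/2,1]$.

It remains to define $d_l$. If a decoy of stage $j$ is born at epoch $s$, let $\zeta_s$ be the number of its small losses before the first large one. Otherwise let $\zeta_s=0$. For a decoy, $E\zeta_s=1$ and $E\zeta_s^2=3$. Put $\Gamma_t=\sum_{s\le t}(U_s+\zeta_s)$, whose law does not involve the $d_l$. Then $E\Gamma_t\le2\Lambda_t$ and $\operatorname{Var}\Gamma_t\le6\Lambda_t$. Define

$$m_l=\lfloor n-E\Gamma_n+\theta\lambda_la/8\rfloor\sim n,\qquad d_l=\frac l{4m_l+2}.\tag{17}$$

For large $n$, all losses of stage $j$ lie in $[c/2,1]$, decoys have $Q\ge1/2$, and clocks have $Q\le c$. Hence $q_{\min}=0$.

For large $n$ the following comparisons also hold up to epoch $n$.

- Exposed decoys, fillers and points of earlier stages have negative depth. Clocks have nonnegative depth.
- A clock with a drop is deeper than a clock with none.
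- A clock with a drop of type 2 is deeper than a clock whose drops are all of type 1.
- A clock with no drop of type 3 is shallower than every unexposed decoy.
- Consider a clock with exactly $l$ drops of type 3 among $k$ losses. If $k\le m_l$, it is deeper than every unexposed decoy of class $l$. If $k>m_l$, it is shallower than every unexposed decoy of class at least $l$.

For the last comparison, note that the depth of the clock is within $2n^{-4}$ of $l/(4k)$, while $l/(4m_l)-d_l$ and $d_l-l/(4m_l+4)$ are both of order $n^{-2}$. Also $d_l\sim l/(4n)$ is increasing in $l$.

*Step 3: analysis of stage $j$.* Fix $j$, $p_j$ and the earlier stages. Give the mass of the later stages to the filler for now, and let $n\to\infty$ along (15). Clocks and decoys will be those of stage $j$, and "almost always" will mean with probability tending to one.

Let $t^*=O_P(1)$ be the birth date of the first clock. After $t^*$, only clocks and unexposed decoys are retested. We may read the losses for all retests of clocks from a single iid tape. Let $T_t\le t$ be the number of tape entries used by epoch $t$. Let

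$$P_t=\sum_{\text{decoys }s\le t}(1+\zeta_s-N_s(t))^+$$

be the number of tests still needed to expose all decoys. Counting tests gives

$$t+1=T_t+\Gamma_t-P_t+e_t,\qquad0\le e_t\le t^*.\tag{18}$$

In particular $T_t=t-o_P(t)$ as $t\to\infty$. By (16), the following hold almost always.

- No clock born by $n''$ has a drop in its first loss.
- No clock born by $n$ has a drop of type 2 or 3 in its first loss.
- The tape entries used by epoch $n'$ contain a drop, and those used by epoch $n''$ contain a drop of type 2.

Call the clock that receives the first drop on the tape the *master*. By step 2 it stays deeper than all other clocks up to epoch $n$, so it receives all later entries. Let $N^*$ be its number of tests at epoch $n$. Then $|N^*-T_n|\le n'+1$. By (15), (16) and (18),

$$N^*-P_n=n-E\Gamma_n+o_P(a).\tag{19}$$

Let $H$ be the event that the first $n$ tape entries contain between 1 and $2j$ drops of type 3, all at positions in $[\theta n,(1-\theta)n]$. Then

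$$P\{H\}\to h_j=e^{-2\theta j}\,P\{1\le\text{Poisson}((1-2\theta)j)\le2j\},$$

and $h_j\to1$ as $j\to\infty$. Work on $H$, and let $l$ be the number of these drops. Almost always, the master has received all of them by epoch $(1-\theta/2)n$.

By Chebyshev's inequality, the following hold almost always, for all $2j$ possible values of $l$ at once:

$$\sum\{\zeta_s:\text{class }l,\ (1-\theta/2)n<s\le n\}\ge\theta\lambda_la/4,\tag{20}$$

$$\sum\{\zeta_s:\text{class below }l,\ \theta n\le s\le n\}\le\theta\lambda_la/16.\tag{21}$$

Indeed, the first sum has mean at least $\theta\lambda_la/2$. By (15), the second has mean at most $2\kappa\lambda_la/\theta=\theta\lambda_la/32$. Both have variance $O(a)$.

Suppose that $N^*\le m_l$. Then from epoch $(1-\theta/2)n$ on, the master is deeper than the unexposed decoys of class $l$. None of the decoys in (20) is retested, so $P_n\ge\theta\lambda_la/4$. By (17) and (19) this gives $N^*>m_l$, a contradiction.

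Hence $N^*>m_l$ almost always on $H$. Now (17) and (19) yield

$$P_n\ge\theta\lambda_la/8-o_P(a).$$

Just before its first drop of type 3, the master was the basepoint, so no unexposed decoy was then present. That drop occurred no earlier than epoch $\theta n$. By (21), the classes below $l$ contribute at most $\theta\lambda_la/16$ to $P_n$. So an unexposed decoy of class at least $l$ is present at epoch $n$. Since $N^*>m_l$, it is deeper than every clock, and $X_n$ is a decoy. We conclude that

$$\liminf P\{Q(X_n)\ge1/2\}\ge h_j$$

along the sequence (15).

*Step 4: assembling the stages.* Start with $p_2=1/8$. Given $p_j$, choose $n_j>j$ so large that step 2 applies and the last probability is at least $h_j-1/j$. Then put

$$p_{j+1}=\min\big(p_j/2,\ 1/(j\Lambda(n_j))\big).$$

Stage $j$ has total mass at most $2p_j$, so the stages together have mass at most $1/2$. A point of a stage later than $j$ is born by epoch $n_j$ with probability at most $4p_{j+1}\Lambda(n_j)\le4/j$. Until that happens, the process can be coupled with the one in step 3. In the completed environment, therefore,

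$$P\{Q(X_{n_j})\ge1/2\}\ge h_j-5/j\to1.$$

QED
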